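# On the Limits of Local Cache Update Rules in Streaming Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In streaming federated learning (SFL), clients train on temporally correlated data through a finite cache. Wang, Bian and Xu analyzed three cache update rules, assuming that label frequencies more than $\Gamma$ periods apart are uncorrelated, and left the design of faster rules open. We determine how fast any rule can be. For suitably normalized smooth non-convex losses with $R$ classes, finding an $\epsilon$-stationary point takes order $(\Gamma+1)R/\epsilon^2$ rounds, up to a factor $\log R$ and an additive term that also appears for independent data. This holds until $R$ is exponential in $1/\epsilon^2$, after which the complexity is $(\Gamma+1)e^{\Theta(1/\epsilon^2)}$. A reservoir rule attains the first bound and FIFO attains the second. The lower bound allows unlimited storage and computation, and holds in dimension $O(R\log R)$. It follows from a theorem on arbitrary label processes: while a stream has covered only a small part of its long-term distribution, no algorithm can guarantee a squared gradient norm much below the reciprocal of the entropy of the observed labels.

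## I. Introduction

Federated learning (FL) trains a shared model on data held by many clients. When the clients are routers or sensors, their data arrive as a stream and only a small part can be stored. Wang, Bian and Xu [1] formalized this setting as SFL. The training objective is defined by a *long-term* label distribution. The *short-term* distribution of each period fluctuates around it, and a local cache update rule decides which samples are available for training.

The model in [1] assumes only that these fluctuations are uncorrelated at lags beyond $\Gamma$. This is much weaker than the mixing conditions common in stochastic optimization, and it can be examined through empirical autocovariances. In return, the guarantee for the best rule in [1] grows with the number of classes $R$. For balanced classes and single-label batches, its bound on the squared gradient norm after $T$ rounds contains a term of order $(\Gamma+1)R\log T/T$. A class may stand for any context that drives the correlation, such as an application, a user or a location, so $R$ can be very large.

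There is good reason to hope that a better rule could remove this dependence. When all label covariances vanish beyond lag $\Gamma$, the gradient at any fixed model can be estimated with mean squared error $O((\Gamma+1)/T)$, whatever the value of $R$. For mixing streams, training is also free of $R$. We show that under limited correlation the dependence cannot be removed. The paper makes three contributions.

1. **A lower bound for arbitrary label processes.** Suppose the observed labels usually lie in one of $N$ sets of small long-term mass. Then no algorithm can guarantee a squared gradient norm below order $1/\log N$ (Theorem 1). The algorithm may store the whole stream and know the long-term label distribution.
2. **The round complexity of SFL.** Under limited temporal correlation, the optimal number of rounds grows linearly in $R$, up to one logarithm, until it saturates at an exponential in $1/\epsilon^2$. Simple cache rules attain both regimes (Theorem 2 and Corollary 3).
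3. **The effect of further structure.** The nearly linear growth persists under $s$-wise independence for every fixed $s$. A model with $d$ parameters replaces $R$ by $d$, up to logarithms and a factor $1/\epsilon^2$. With $K$ independent, identically distributed clients, the exponent is divided by $K$.

Section II reviews earlier work and Section III sets up the problem. Section IV describes the cache rules and the streams that limit them. Section V gives the lower and upper bounds, and Section VI concludes. Proofs are in the appendices.

## II. Related Work

The closest work is [1], which proves upper bounds for FIFO and two selective replacement rules. Its analysis allows fractional class counts and assumes that reused samples give unbiased label-wise gradients. Our upper bounds need neither. Marfoq et al. [2] study FL with finite memory on independent streams. Huynh et al. [3] and Kavian et al. [4] study convergence and generalization on Markovian streams. Centralized guarantees for dependent data are usually stated through mixing or hitting times [5]–[7], and [8] uses a replay buffer to adapt to unknown mixing. These analyses use the conditional law of future data given the past, which a covariance assumption does not control.

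Known lower bounds for stationary points mostly count oracle queries. This is so for exact gradients [9], independent samples [10], reusable samples [11] and Markovian sampling [6]. Such bounds do not directly limit a client that stores its samples and computes on them for free. Our bound counts only periods of data. To our knowledge, no earlier work determines the complexity of non-convex learning from uncorrelated streams.

Our construction borrows several ideas. The chain of descent stages and the soft projection come from [9], and the use of rare informative samples from [10]. Coordinates that no sample reveals were used against particular convex learning algorithms in [12], [13]. Smoothing by a convex envelope follows [14], and the limited-independence sequences are classical [15]. We combine these with embeddings whose resolution doubles at each stage, so that $O(\log N)$ stages make a stationary point depend on each of $N$ hidden bits. Our upper bounds use reservoir sampling [16], normalized descent [17] and a divergence comparison of noisy iterations as in [18].

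## III. Problem Formulation

### A. System Model

There are $K$ clients and one server. In period $t$, which is also learning round $t$, client $k$ receives a batch $\mathcal S^k_t$ of $B_s$ samples with labels in $\{1,\dots,R\}$. Let $u^{k,r}_t$ be the fraction of this batch with label $r$, and let $\pi^k$ be the long-term label distribution. Given all labels, the features are independent, and a feature of class $r$ at client $k$ has an unknown law $\mathcal D^{k,r}$.

**Assumption 1 (Limited Temporal Correlation).** We have $\mathbb E u^{k,r}_t=\pi^{k,r}$. There is an integer $\Gamma\ge0$ such that, for all $k,r,r'$ and $|t-t'|>\Gamma$,
$$\mathbb E\big[(u^{k,r}_t-\pi^{k,r})(u^{k,r'}_{t'}-\pi^{k,r'})\big]=0 .$$

In [1] this is required only for $r=r'$. Requiring it for all pairs strengthens our lower bounds, because it makes averages easy to estimate. Let $Y_t$ be the centered average over $\mathcal S^k_t$ of a deterministic vector-valued function, which may depend on $t$. Given the labels, the $Y_t$ are independent with means linear in $u^k_t-\pi^k$. Hence they are uncorrelated beyond lag $\Gamma$, and
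$$\mathbb E\Big\|\sum_t Y_t\Big\|^2\le(2\Gamma+1)\sum_t\mathbb E\|Y_t\|^2 .\tag{1}$$
As in [1], the labels of different clients may be dependent unless we say otherwise.

### B. Learning Objective

Let $F(w;\xi)$ be a known loss on $w\in\mathbb R^d$. Write $\xi\sim\pi^k$ for a sample with label $r$ drawn from $\pi^k$ and feature drawn from $\mathcal D^{k,r}$. The objective is
$$f(w)=\frac1K\sum_{k=1}^K f^k(w),\qquad f^k(w)=\mathbb E_{\xi\sim\pi^k}F(w;\xi).$$
An algorithm *succeeds* if its output $\hat w$ satisfies $\|\nabla f(\hat w)\|\le\epsilon$ with probability at least $3/4$.

The *round complexity* $T^*$ is the least $T$ for which some algorithm succeeds within $T$ rounds on every instance, of any dimension, that satisfies Assumption 1 and Assumptions 2 and 3 below. The letters $c$, $C$ and $R_0$ denote positive absolute constants, whose values may change between statements.

## IV. SFL Architecture and Local Cache Update Rules

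### A. SFL Architecture

In each round the server broadcasts the model. Every client updates its cache of capacity $B$, computes a gradient on cached samples and uploads it. The server then updates the model from the average gradient. Our upper bounds use this architecture, start at $w=0$ and return a uniformly random iterate.

For the lower bounds, an algorithm is any randomized function of all samples received by all clients. It may know $F$ and the law of the label process. This covers every cache rule, cache size and optimizer.

### B. Local Cache Update

*1) First-In First-Out (FIFO).* The cache holds the $M=B/B_s$ most recent batches, or all batches if fewer have arrived.

*2) Reservoir Replacement.* Each arriving sample receives an independent uniform tag in $[0,1]$, and the cache keeps the $B$ smallest tags. After $T_0$ periods the cache is frozen. Its samples are then used once each, in increasing order of their tags.

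Given the samples already used, the next one is a uniform draw from all received samples not yet used. The following proposition bounds the discrepancy of that pool.

**Proposition 1.** *Remove the $j\le T_0B_s/2$ samples with the smallest tags from those received by client $k$. The label distribution $v$ of the rest satisfies*
$$\mathbb E\sum_{r:\,\pi^{k,r}>0}\frac{(v^r-\pi^{k,r})^2}{\pi^{k,r}}\le\frac{(2\Gamma+3)R}{T_0}.$$

*Proof.* See Appendix A.

*3) Arbitrary Rules.* No rule can cache a class that has not arrived. The next definition describes streams whose arrivals are restricted. In it, $\alpha$ is a small absolute constant, fixed in Lemma 3.

**Definition 1.** Suppose all clients have the same long-term distribution $\pi$. Let $p\in(0,1]$ and $N\ge2$. The label process is *$(p,N)$-confined up to time $T$* if there are sets of classes $\mathcal C_1,\dots,\mathcal C_N\subseteq\mathcal R$ such that:

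- $\pi(\mathcal R)=p$, and $\pi(\mathcal C_i)\le\alpha p$ for every $i$;
- with probability at least $4/5$, some $\mathcal C_i$ contains every class of $\mathcal R$ that any client receives in the first $T$ periods.

**Proposition 2.** *Let $p\in(0,1]$ and $\Gamma\ge0$. There are label processes on at most $R$ classes that satisfy Assumption 1 and have the following properties.*

*(a) If $R\ge R_0$: any two periods more than $\Gamma$ apart have independent labels, and the process is $(p,R)$-confined up to time $c(\Gamma+1)R/p$.*

*(b) If $R\ge R_0K$ and $s\ge2$: the clients are independent and identically distributed, any $s$ periods at mutual distances above $\Gamma$ have jointly independent labels, and the process is $(p,R^{(s+1)K})$-confined up to time $c(\Gamma+1)R/(pK)$.*

*Proof.* See Appendix B.

Confining $m$ independent labels from $\mathcal R$ takes exponentially many sets in $m$. Part (a) shows that $O(m)$ sets can suffice for pairwise independent labels.

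## V. Convergence Analysis

We make two standard assumptions on the loss.

**Assumption 2 (Smoothness and Initial Gap).** Every $F(\cdot;\xi)$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz. Also, $f(0)-\inf f\le\Delta$.

**Assumption 3 (Gradient Bound).** $\mathbb E_{\xi\sim\pi^k}\|\nabla F(w;\xi)\|^2\le\sigma^2$ for all $k$ and $w$.

We write $V=\min\{L\Delta,\sigma^2\}$ and $\kappa=L\Delta/\epsilon^2$, and assume $\epsilon^2\le V$.

### A. Lower Bound for All Update Rules

Fix a $(p,N)$-confined process. For $r\in\mathcal R$ let $A_r=\{i:r\in\mathcal C_i\}$. Let $\mathbb P_r$ and $\mathbb E_r$ refer to a class $r$ drawn from $\pi$ conditioned on $\mathcal R$. Then
$$\mathbb P_r(i\in A_r)\le\alpha\quad\text{for every } i.\tag{2}$$
The instances are indexed by a hidden string $\theta\in\{\pm1\}^N$. Every sample of class $r\in\mathcal R$ carries the feature
$$X_r(\theta)=\{\tilde\theta\in\{\pm1\}^N:\ \tilde\theta_i=\theta_i\text{ for all } i\notin A_r\}.$$
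Thus a typical sample reveals most of $\theta$, but a confined stream usually leaves at least one bit unrevealed.

We build a loss whose approximate stationary points determine every bit of $\theta$. It has $J=1+\lceil\log_2(3N)\rceil$ stages. Stage $j$ compares strings through
$$\gamma_j(\theta,\tilde\theta)=\exp\big(-2^{j-1}d_H(\theta,\tilde\theta)/N\big),$$
where $d_H$ is the Hamming distance. Note that $\gamma_j=\gamma_{j-1}^2$, and that $\gamma_J\le e^{-3}$ for distinct strings. The first two lemmas hold for any $\alpha\in(0,1)$.

**Lemma 1.** *There are unit vectors $\psi_j(\theta)\in\mathbb R^D$, with $D\le CN/\alpha^2$, such that*
$$|\langle\psi_j(\theta),\psi_j(\tilde\theta)\rangle-\gamma_j(\theta,\tilde\theta)|\le\alpha\quad\text{for all } j,\theta,\tilde\theta.\tag{3}$$
*Moreover, for all $j$, $\theta$ and $\|z\|\le1$, the quantity*
$$\delta_{r,j}(z)=\max_{\tilde\theta\in X_r(\theta)}\big|\langle z,\ \psi_j(\tilde\theta)-\gamma_j(\theta,\tilde\theta)\psi_j(\theta)\rangle\big|$$
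*satisfies $\mathbb E_r\delta_{r,j}(z)\le\sqrt{5\alpha}$.*

*Proof.* See Appendix C.

Fix a bounded $C^2$ function $\nu$ with bounded first and second derivatives and $\nu(a)=a$ on $[-1,1]$. Write $a_+=\max\{a,0\}$. Consecutive stages are joined by the link
$$\Phi(a,b)=-\nu(a)_+^2\,(3+\nu(b)),\qquad \Phi^\theta_j(z,z')=\Phi\big(\langle\psi_{j-1}(\theta),z\rangle,\langle\psi_j(\theta),z'\rangle\big).$$
This link depends on all of $\theta$, so it cannot be used in the loss of a sample. The next lemma supplies a substitute that depends only on the feature.

**Lemma 2.** *There is an absolute constant $\Lambda$ with the following property. For each nonempty $X\subseteq\{\pm1\}^N$ and $2\le j\le J$ there is a $\Lambda$-smooth function $G_{X,j}:\mathbb R^{2D}\to[-\Lambda,\Lambda]$ such that, for all $\theta$ and $\|z\|,\|z'\|\le1$,*
$$\mathbb E_r\big\|\nabla G_{X_r(\theta),j}(z,z')-\nabla\Phi^\theta_j(z,z')\big\|\le C\alpha^{1/4}.$$

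*Proof.* See Appendix D.

For $w=(w_1,\dots,w_J)\in\mathbb R^{JD}$, put $\omega_j=\sqrt{1+\|w_j\|^2}$ and $z_j=w_j/\omega_j$. Let $\theta_X$ be the lexicographically first element of $X$, and define
$$H_X(w)=\frac1{100}\sum_{j=1}^J\omega_j-\langle\psi_1(\theta_X),z_1\rangle+\sum_{j=2}^JG_{X,j}(z_{j-1},z_j).\tag{4}$$

**Lemma 3.** *There are absolute constants $\alpha>0$ and $C_0\ge1$ for which the following hold. Each $H_X$ is $C_0$-smooth, $\|\nabla H_X\|^2\le C_0J$, and $H_X(0)-\inf H_X\le C_0J$. Moreover, the sets*
$$\mathcal W_\theta=\big\{w:\ \|\mathbb E_r\nabla H_{X_r(\theta)}(w)\|\le1/400\big\},\qquad\theta\in\{\pm1\}^N,$$
*are pairwise disjoint.*

*Proof.* See Appendix E.

Rescaling (4) gives the main result. It assumes nothing about the label process beyond confinement.

**Theorem 1.** *Let the label process be $(p,N)$-confined up to time $T$. There is a loss in dimension at most $CN\ln N$, together with a finite family of feature laws shared by all clients, such that Assumptions 2 and 3 hold for every member. For every $T$-round algorithm, some member satisfies*
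$$\mathbb P\Big(\|\nabla f(\hat w)\|^2>\frac{c\,pV}{\ln N}\Big)\ge\frac25 .$$
*In addition, $\|\nabla F(w;\xi)\|^2\le V/p$ for all $w$ and $\xi$.*

*Proof.* See Appendix F.

**Corollary 1.** *Let all clients share $\pi$. Let $\mathcal O$ be the set of classes received up to time $T$, and let $H(\mathcal O)$ be its entropy in bits. If $\pi(\mathcal O)\le\alpha$ with probability at least $9/10$, then the lower bound of Theorem 1 holds with threshold $cV/(1+H(\mathcal O))$.*

**Corollary 2.** *For every integer $R'$ with $R_0\le R'\le\min\{R,e^{cV/\epsilon^2}\}$,*
$$T^*\ge c\,(\Gamma+1)\,\frac{R'}{\ln R'}\,\frac{V}{\epsilon^2},$$
*and the hard instances have dimension $O(R'\log R')$.*

*Suppose instead that the clients are independent and identically distributed, with $s$-wise independent labels as in Proposition 2(b). Then this bound divided by $sK^2$ holds, in unrestricted dimension, whenever $R_0K\le R'\le\min\{R,e^{cV/(sK\epsilon^2)}\}$.*

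*Proof.* See Appendix G for both corollaries.

Exact gradient descent reaches squared gradient norm $O(L\Delta/I)$ in $I$ steps. For $\sigma^2\ge L\Delta$, Corollary 1 therefore says that a stream with little coverage supports only a constant number of descent steps per bit of label entropy.

Taking $p=1$ in Proposition 2(a) and Theorem 1 gives identical clients and uniformly bounded gradients. Hence, under the label-wise gradient bound of [1] as well, every rule needs $\Omega((\Gamma+1)R)$ rounds to reach $\epsilon^2=cV/\ln R$.

### B. Matching Update Rules

**Theorem 2.** *Under Assumptions 1–3, each of the following methods succeeds within the stated number of rounds. None needs to know the $\pi^k$.*

*(a) Reservoir replacement with $B=O(\kappa\sigma^2/\epsilon^2)$ and normalized gradient steps:*
$$T=O\Big((\Gamma+1)R\,\frac{\sigma^2}{\epsilon^2}+\frac{\kappa\sigma^2}{B_s\epsilon^2}+\kappa\Big).$$

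*(b) FIFO with any $M\ge1$ and a small constant step size:* $T=O\big((\Gamma+1)e^{C\kappa}\sigma^2/\epsilon^2\big)$.

*(c) Caching every $(\Gamma+1)$-th batch and then running gradient descent with Gaussian noise:* $T=O\big((\Gamma+1)d\kappa\sigma^2/\epsilon^2\big)$.

*(d) For independent, identically distributed clients, FIFO with the clients training one after another:* $T=O\big(K(\Gamma+1)e^{C\kappa/K}\sigma^4/\epsilon^4\big)$.

*Proof.* See Appendix H.

To compare the bounds, we normalize $\sigma^2=L\Delta$. Any other fixed ratio changes only the constants.

**Corollary 3.** *Let $\sigma^2=L\Delta$ and let $\kappa$ be sufficiently large.*

*(i) For $R_0\le R\le e^{c\kappa}$,*
$$c\,\frac{(\Gamma+1)R\kappa}{\ln R}\ \le\ T^*\ \le\ C\Big((\Gamma+1)R\kappa+\frac{\kappa^2}{B_s}\Big).$$

*(ii) For larger $R$, $T^*=(\Gamma+1)e^{\Theta(\kappa)}$.*

*(iii) With $R$ unrestricted and dimension $C\le d\le e^{c\kappa}$, the complexity lies between $c(\Gamma+1)d\kappa/\ln^2d$ and $C(\Gamma+1)d\kappa^2$.*

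*(iv) With $R$ unrestricted and $K\le c\kappa/\ln\kappa$ independent, identically distributed clients, the complexity is $(\Gamma+1)e^{\Theta(\kappa/K)}$.*

*Proof.* The upper bounds are parts (a)–(d) of Theorem 2. The lower bounds follow from Corollary 2 with $R'$ equal to $R$, $\lfloor e^{c\kappa}\rfloor$, $\lfloor cd/\ln d\rfloor$ and $\lfloor e^{c\kappa/K}\rfloor$, respectively. The last case uses $s=2$. ∎

The term $\kappa^2/B_s$ is the usual cost of minibatch SGD on independent data. Once $(\Gamma+1)RB_s\ge\kappa$ in regime (i), no rule improves on reservoir replacement by more than a factor $O(\log R)$.

For comparison, suppose each batch were independent of the entire past more than $\Gamma$ periods earlier. SGD on every $(\Gamma+1)$-th batch would then need only $O((\Gamma+1)\kappa^2)$ rounds, for all $R$ and $d$. Limited correlation is thus exponentially weaker than limited dependence, although both imply (1).

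## VI. Conclusion

Under limited temporal correlation, the round complexity of non-convex SFL grows nearly linearly with the number of classes until it becomes exponential in $1/\epsilon^2$. No cache update rule avoids this cost in the worst case, and simple rules match it. Faster general guarantees require more than covariance information about the stream.

Three gaps remain: the factor $\log R$, the exact power of $\epsilon$ in fixed dimension or under a label-wise gradient bound, and the smallest cache that attains the optimal rate.

## Appendix A: Proof of Proposition 1

Omit $k$ and let $\bar u=T_0^{-1}\sum_{t\le T_0}u_t$. Since $0\le u^r_t\le1$, its variance is at most $\pi^r$. By (1),
$$\mathbb E(\bar u^r-\pi^r)^2\le(2\Gamma+1)\pi^r/T_0.$$
Given the labels, the remaining samples form a uniformly random subset of fixed size at least $T_0/2$. So $v^r$ has conditional mean $\bar u^r$ and conditional variance at most $2\bar u^r/T_0$. Therefore $\mathbb E(v^r-\pi^r)^2\le(2\Gamma+3)\pi^r/T_0$. Divide by $\pi^r$ and sum over $r$. ∎

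## Appendix B: Proof of Proposition 2

Both parts start from a set $\mathcal R$ of $Q\le R-1$ classes and an $s$-wise independent sequence $\zeta_1,\zeta_2,\dots$ of uniform elements of $\mathcal R$.

Cut time into blocks of $\Gamma+1$ periods, and mark each block independently with probability $p$. All samples in the $i$-th marked block get label $\zeta_i$. Samples in unmarked blocks get one extra label. The marginal law $\pi$ gives mass $p/Q$ to each class of $\mathcal R$.

Given all marks, the marked ones among any $s$ distinct blocks have independent uniform labels. Since the marks are independent, any $s$ distinct blocks have independent labels with law $\pi$. Periods more than $\Gamma$ apart lie in different blocks, so Assumption 1 holds.

*(a)* Let $q$ be the least power of two with $q\ge1/\alpha$. Take $\mathcal R=\mathbb F_q^{n+1}$, with $n$ maximal subject to $q^{n+1}\le R-1$. Let $x_1,\dots,x_m$ represent the one-dimensional subspaces of $\mathbb F_q^n$, so that $m\ge q^{n-1}\ge(R-1)/q^3$.

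Set $\zeta_i=Ux_i$ for a uniformly random $(n+1)\times n$ matrix $U$, and extend the sequence by independent copies. Any two $x_i$ are linearly independent, so the $\zeta_i$ are uniform and pairwise independent. Give all clients the same labels.

Let the $\mathcal C_i$ be the hyperplanes through the origin. There are at most $R$ of them, and we repeat sets to obtain exactly $R$. Each has mass $p/q\le\alpha p$, and one of them contains the image of $U$. If $T\le c(\Gamma+1)R/p$, the expected number of marked blocks is at most $cR+1\le m/5$. By Markov's inequality, at most $m$ blocks are marked with probability at least $4/5$.

*(b)* Take $\mathcal R=\mathbb F_Q$, where $Q$ is the largest power of two below $R$. Each client independently draws its own marks and a uniformly random polynomial of degree less than $s$. Its sequence lists the $Q$ values of this polynomial and continues with independent copies. By interpolation, the sequence is $s$-wise independent.

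Put $m=\lfloor\alpha Q\rfloor$. If $T\le c(\Gamma+1)R/(pK)$, the expected total number of marked blocks is at most $cR+K\le m/5$. So the total is at most $m$ with probability at least $4/5$. On this event, the received classes of $\mathcal R$ have mass at most $\alpha p$. They are determined by the $K$ first polynomials and the $K$ counts of marked blocks, which leaves at most $Q^{(s+1)K}$ possibilities. ∎

## Appendix C: Proof of Lemma 1

Fix $j$ and omit it. Choose unit vectors $e_{+1},e_{-1}\in\mathbb R^2$ with inner product $\exp(-2^{j-1}/N)$. The tensors $\phi(\theta)=\bigotimes_{i=1}^Ne_{\theta_i}$ satisfy $\langle\phi(\theta),\phi(\tilde\theta)\rangle=\gamma(\theta,\tilde\theta)$.

By the Johnson–Lindenstrauss lemma [19], any $m\ge2$ unit vectors can be mapped to unit vectors in dimension $O(\alpha^{-2}\log m)$ while changing each inner product by at most $\alpha$. Applying this to the $2^N$ tensors gives (3).

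Now fix $\theta$ and $z$. For each $r$, choose a maximizer $\theta^r\in X_r(\theta)$ and a sign such that $\delta_r(z)=\langle z,v_r\rangle$, where
$$v_r=\pm\big(\psi(\theta^r)-\gamma(\theta,\theta^r)\psi(\theta)\big).$$
Define $\bar v_r$ in the same way with $\phi$ in place of $\psi$. Then $\|\bar v_r\|\le1$.

For $S\subseteq\{1,\dots,N\}$, let $b_S$ be the tensor obtained from $\phi(\theta)$ by rotating the factors in $S$ through a right angle. These tensors form an orthonormal basis, and $b_\emptyset=\phi(\theta)$. Since $\theta^r$ agrees with $\theta$ outside $A_r$, the vector $\bar v_r$ lies in the span of the $b_S$ with $\emptyset\ne S\subseteq A_r$. By (2), every unit vector $x$ satisfies
$$\langle x,\mathbb E_r\bar v_r\rangle^2\le\mathbb E_r\langle x,\bar v_r\rangle^2\le\sum_{S\ne\emptyset}\langle x,b_S\rangle^2\,\mathbb P_r(S\subseteq A_r)\le\alpha .$$
Hence $\|\mathbb E_r\bar v_r\|^2\le\alpha$.

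Expanding the inner products and using (3) gives $\langle v_r,v_{r'}\rangle\le\langle\bar v_r,\bar v_{r'}\rangle+4\alpha$. Averaging over independent $r$ and $r'$ yields $\|\mathbb E_rv_r\|^2\le5\alpha$. Finally, $\mathbb E_r\delta_r(z)=\langle z,\mathbb E_rv_r\rangle\le\sqrt{5\alpha}$. ∎

## Appendix D: Proof of Lemma 2

Let $\ell$ be an absolute constant that bounds $|\Phi|$, $\|\nabla\Phi\|$ and the Lipschitz constant of $\nabla\Phi$. Then every $\Phi^\theta_j$ is $\ell$-smooth. We omit $j$ where possible.

**Step 1: a common quadratic minorant.** Fix $x=(z,z')$ with $\|z\|,\|z'\|\le1$, a class $r$, and $\tilde\theta\in X_r(\theta)$. Put
$$a=\langle\psi_{j-1}(\theta),z\rangle,\quad b=\langle\psi_j(\theta),z'\rangle,\quad\gamma=\gamma_{j-1}(\theta,\tilde\theta),\quad g=a_+^2(1-\gamma^2).$$
Define $\tilde a,\tilde b$ likewise from $\tilde\theta$, and let $\delta=\delta_{r,j-1}(z)+\delta_{r,j}(z')\le4$. Since $\gamma_j=\gamma^2$, the point $(\tilde a,\tilde b)$ is within distance $\delta$ of $(\gamma a,\gamma^2b)$.

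On $[-1,1]^2$ we have $\Phi(a,b)=-a_+^2(3+b)$. Thus
$$\Phi(\gamma a,\gamma^2b)-\Phi(a,b)=a_+^2(1-\gamma^2)\big(3+b(1+\gamma^2)\big)\ge g,$$
and so
$$\Phi^{\tilde\theta}(x)\ge\Phi^\theta(x)+g-\ell\delta.\tag{5}$$

Next, $\nabla\Phi(a,b)=-(2a_+(3+b),\,a_+^2)$. Its entries are at most $8a_+$ and $a_+$ in absolute value. Passing to $(\gamma a,\gamma^2b)$ changes them by at most $12a_+(1-\gamma)$ and $a_+(1-\gamma^2)$. Hence
$$\|\nabla\Phi(\tilde a,\tilde b)-\nabla\Phi(a,b)\|\le\ell\delta+13\sqrt g.$$
By (3), replacing $\theta$ by $\tilde\theta$ moves each of $\psi_{j-1}$ and $\psi_j$ by at most $\sqrt{2(1-\gamma^2)+2\alpha}$. Therefore
$$\|\nabla\Phi^{\tilde\theta}(x)-\nabla\Phi^\theta(x)\|^2\le\Big(\ell\delta+13\sqrt g+9a_+\sqrt{2(1-\gamma^2)+2\alpha}\Big)^2\le C_1(g+\delta+\alpha)$$
for an absolute constant $C_1$. By Young's inequality, for every $y\in\mathbb R^{2D}$,
$$\langle\nabla\Phi^{\tilde\theta}(x)-\nabla\Phi^\theta(x),y\rangle\ge-(g+\delta+\alpha)-\tfrac{C_1}4\|y\|^2.\tag{6}$$

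Set $\Lambda=\ell+C_1/2$ and $e_r=(\ell+1)\delta+\alpha$. Combine (5), (6) and the $\ell$-smoothness of $\Phi^{\tilde\theta}$. The terms $g$ cancel, leaving
$$\Phi^{\tilde\theta}(x+y)\ge P(x+y):=\Phi^\theta(x)+\langle\nabla\Phi^\theta(x),y\rangle-\tfrac\Lambda2\|y\|^2-e_r.\tag{7}$$
The function $P$ does not depend on $\tilde\theta$.

**Step 2: the substitute link.** Let $m_X=\min_{\tilde\theta\in X}\Phi^{\tilde\theta}$, and define
$$G_X=\operatorname{conv}\big(m_X+\tfrac\Lambda2\|\cdot\|^2\big)-\tfrac\Lambda2\|\cdot\|^2,$$
where $\operatorname{conv}$ denotes the largest convex minorant. Then $-\ell\le G_X\le m_X\le\ell$.

Evaluating at a minimizing $\tilde\theta$ shows that $m_X(v+y)+m_X(v-y)-2m_X(v)\le\ell\|y\|^2$ for all $v,y$. The convex envelope of a function $q$ at $v$ is the infimum of $\sum_i\lambda_iq(v_i)$ over convex combinations $v=\sum_i\lambda_iv_i$. Shifting every $v_i$ by $\pm y$ shows that the envelope inherits such an upper bound on second differences. Together with convexity, this gives
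$$-\Lambda\|y\|^2\le G_X(v+y)+G_X(v-y)-2G_X(v)\le\ell\|y\|^2 .$$
The function $G_X$ is continuous, and its mollifications have Hessians of norm at most $\Lambda$. Passing to the limit shows that $G_X$ is $\Lambda$-smooth.

**Step 3: the gradient estimate.** Take $X=X_r(\theta)$. By (7), $P+\frac\Lambda2\|\cdot\|^2$ is an affine minorant of $m_X+\frac\Lambda2\|\cdot\|^2$. Hence $P\le G_X$. Since $\theta\in X$, we also have $G_X(x)\le\Phi^\theta(x)=P(x)+e_r$.

So $G_X-P$ is nonnegative, $2\Lambda$-smooth, and at most $e_r$ at $x$. A nonnegative $\beta$-smooth function $q$ satisfies $\|\nabla q\|^2\le2\beta q$. Therefore
$$\|\nabla G_X(x)-\nabla\Phi^\theta(x)\|^2\le4\Lambda e_r.$$
Lemma 1 gives $\mathbb E_re_r\le C\sqrt\alpha$, and Jensen's inequality completes the proof. ∎

## Appendix E: Proof of Lemma 3

**Regularity.** We have $\nabla\omega_j=z_j$ and $\|z_j\|<1$. The Jacobian of $w_j\mapsto z_j$ is $(I-z_jz_j^\top)/\omega_j$, which has norm at most 1 and is 3-Lipschitz. Since $G_{X,j}$ is $\Lambda$-smooth with $|G_{X,j}|\le\Lambda$, its gradient has norm at most $2\Lambda$.

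Thus each term of (4) has a bounded and Lipschitz gradient, with absolute constants. Each block $w_j$ appears in at most three terms, which gives the smoothness and gradient bounds. The bound on the gap holds because $\omega_j$ is smallest at $0$ and the other $J$ terms are bounded.

**Comparison with an ideal chain.** Let $H^\theta$ be (4) with $\theta$ in place of $\theta_X$ and $\Phi^\theta_j$ in place of $G_{X,j}$. By (2) and (3),
$$\mathbb E_r\|\psi_1(\theta_{X_r(\theta)})-\psi_1(\theta)\|^2\le2\,\mathbb E_r|A_r|/N+2\alpha\le4\alpha .$$
With Lemma 2, this shows that each block of $\mathbb E_r\nabla H_{X_r(\theta)}-\nabla H^\theta$ has norm at most $C\alpha^{1/4}$. Fix $\alpha\le1/20$ so small that this is at most $1/400$. Then every $w\in\mathcal W_\theta$ satisfies $\|\nabla_{w_j}H^\theta(w)\|\le1/200$ for all $j$.

**Every stage is complete.** Take $w\in\mathcal W_\theta$. Put $a_j=\langle\psi_j(\theta),z_j\rangle$ and $a_0=1$. Then
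$$\nabla_{w_j}H^\theta=\frac{z_j}{100}-\frac{b_j}{\omega_j}(I-z_jz_j^\top)\psi_j(\theta),\qquad b_j=(a_{j-1})_+^2+2(a_j)_+(3+a_{j+1}),$$
where the last summand is omitted for $j=J$. In particular, $(a_{j-1})_+^2\le b_j\le9$.

Taking the inner product with $z_j$, and using $\|z_j\|^2=1-\omega_j^{-2}$, gives
$$\frac{1-\omega_j^{-2}}{100}-\frac9{\omega_j^3}\le\frac1{200}.$$
This forces $\omega_j<16$. Taking the inner product with $\psi_j(\theta)$ gives
$$b_j(1-a_j^2)\le\frac{\omega_j}{100}\Big(a_j+\frac12\Big).\tag{8}$$
The left side is nonnegative, so $a_j\ge-1/2$.

Suppose $a_{j-1}>3/4$ but $a_j\le3/4$. Then the left side of (8) is at least $\frac9{16}\cdot\frac7{16}>0.24$, while the right side is at most $0.2$. This is impossible, so by induction $a_J>3/4$.

**Disjointness.** If $w\in\mathcal W_\theta\cap\mathcal W_{\tilde\theta}$, then $\|\psi_J(\theta)+\psi_J(\tilde\theta)\|>3/2$. For $\theta\ne\tilde\theta$, however, (3) bounds the square of this norm by $2+2(e^{-3}+\alpha)<9/4$. ∎

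## Appendix F: Proof of Theorem 1

Put $\lambda=V/(pLC_0J)$ and $\beta^2=\lambda C_0/L$. A sample with label in $\mathcal R$ and feature $X$ has loss $F(w;\xi)=\lambda H_X(w/\beta)$. All other samples have a constant feature and zero loss. The dimension is $JD\le CN\ln N$.

By Lemma 3, every loss is $L$-smooth, and
$$\|\nabla F\|^2\le\lambda^2C_0J/\beta^2\le V/p,\qquad f(0)-\inf f\le p\lambda C_0J=V/L\le\Delta .$$
Since $\pi(\mathcal R)=p$, the second moment of the gradient is at most $V\le\sigma^2$. So Assumptions 2 and 3 hold.

For the instance $\theta$, we have $\nabla f(w)=(p\lambda/\beta)\,\mathbb E_r\nabla H_{X_r(\theta)}(w/\beta)$. Hence $w/\beta\notin\mathcal W_\theta$ implies
$$\|\nabla f(w)\|^2>\Big(\frac{p\lambda}{400\beta}\Big)^2=\frac{pV}{400^2C_0^2J}\ge\frac{c\,pV}{\ln N}.$$

Draw $\theta$ uniformly, independently of the labels and of the algorithm's randomness. Condition on the labels and that randomness. With probability at least $4/5$, some $\mathcal C_i$ contains every received class $r\in\mathcal R$, so that $i\in A_r$ for all of them.

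On this event, flipping $\theta_i$ changes no received sample, and therefore does not change $\hat w$. By disjointness, $\hat w/\beta\in\mathcal W_\theta$ for at most one string in each flipped pair. The failure probability averaged over $\theta$ is thus at least $2/5$, and some $\theta$ has failure probability at least this large. ∎

## Appendix G: Proofs of Corollaries 1 and 2

For Corollary 1, put $h=10(1+H(\mathcal O))$. Apply Markov's inequality to minus the logarithm of the probability of the realized value of $\mathcal O$. With probability at least $9/10$, that value has probability at least $2^{-h}$. There are at most $2^h$ such values. Those of $\pi$-mass at most $\alpha$ show that the process is $(1,\lceil2^h\rceil)$-confined, and Theorem 1 applies.

For Corollary 2, let $c_1$ be the constant in the threshold of Theorem 1. Apply Proposition 2 with $R'$ classes and
$$p=\frac{\epsilon^2\ln N}{c_1V},$$
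where $N=R'$ in part (a) and $N=(R')^{(s+1)K}$ in part (b). The upper limits on $R'$ ensure $p\le1$. By Theorem 1, every algorithm fails on some instance with probability at least $2/5>1/4$ as long as the process is confined. Substituting $p$ into the confinement times gives the claimed bounds. ∎

## Appendix H: Proof of Theorem 2

By Markov's inequality, a method succeeds if $\mathbb E\|\nabla f(\hat w)\|\le\epsilon/4$.

**(a)** Let $I=\lceil128\kappa\rceil$, $b=\lceil1024\sigma^2/\epsilon^2\rceil$ and $B=Ib$. Collect data for
$$T_0=\big\lceil\max\{1024(2\Gamma+3)R\sigma^2/\epsilon^2,\ 2B/B_s\}\big\rceil$$
periods. In each of the next $I$ rounds, every client uploads the average gradient of its next $b$ cached samples. The server averages these into $g_i$ and sets $w_{i+1}=w_i-hg_i/\|g_i\|$, with $h=\epsilon/(8L)$. It stays in place if $g_i=0$.

Condition on all labels, and on the identities and features of all samples used before step $i$. This fixes $w_i$. The next minibatch of client $k$ is drawn uniformly without replacement from its unused received samples, whose features are still independent. Let $v$ be the label distribution of this pool. Put
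$$\rho=v^r/\pi^{k,r},\qquad Z=\nabla F(w_i;\xi)-\nabla f^k(w_i),$$
where $r$ is the label of $\xi$. Under $\pi^k$ we have $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le\sigma^2$.

Split $Z=Z'+Z''$, where $Z'=\min\{1,1/\rho\}Z$. Changing measure from $v$ to $\pi^k$ gives
$$\mathbb E_v\|Z'\|^2\le\sigma^2,\qquad\mathbb E_vZ'=-\mathbb E_{\pi^k}[(1-\rho)_+Z],\qquad\mathbb E_v\|Z''\|=\mathbb E_{\pi^k}[(\rho-1)_+\|Z\|].$$
Under sampling without replacement, the centered values of $Z'$ at two distinct draws have nonpositive expected inner product. So the minibatch average of $Z$ has conditional expected norm at most
$$\frac\sigma{\sqrt b}+\mathbb E_{\pi^k}\big[|\rho-1|\,\|Z\|\big]\le\frac\sigma{\sqrt b}+\sigma\sqrt{\mathbb E_{\pi^k}(\rho-1)^2}.$$
The quantity under the root is the discrepancy in Proposition 1. Removing the conditioning and averaging over clients gives $\mathbb E\|g_i-\nabla f(w_i)\|\le\epsilon/16$.

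By smoothness,
$$f(w_{i+1})\le f(w_i)-h\|\nabla f(w_i)\|+2h\|g_i-\nabla f(w_i)\|+Lh^2/2 .$$
Summing over $i$ yields $\mathbb E\|\nabla f(\hat w)\|\le\Delta/(hI)+\epsilon/8+Lh/2\le\epsilon/4$. The total number of rounds is $T_0+I$.

**(b)** Put $n=T/(2\Gamma+1)$ and $h=\tau/(LT)$, with $\tau\le T$ to be chosen. Let $\hat g_t(w)$ be the gradient on the FIFO caches in round $t$, averaged over clients. It is $L$-Lipschitz in $w$. Compare
$$w_{t+1}=w_t-h\hat g_t(w_t)\quad\text{and}\quad y_{t+1}=y_t-h\nabla f(y_t),\qquad w_1=y_1=0 .$$
The points $y_t$ are deterministic.

In the sum $\sum_{s<t}(\hat g_s(y_s)-\nabla f(y_s))$, group each client's terms by batch. Batch $i$ has weight $1/\min\{s,M\}$ in at most $M$ rounds $s\ge i$. Its total weight is therefore at most $1+\sum_{s=i}^T1/s$. The squares of these totals sum to at most
$$2T+2\sum_{s,s'\le T}\frac1{\max\{s,s'\}}\le6T.$$
By (1), the sum has root mean square norm at most $\sigma T\sqrt{6/n}$.

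Hence $a_t=(\mathbb E\|w_t-y_t\|^2)^{1/2}$ satisfies $a_t\le hL\sum_{s<t}a_s+h\sigma T\sqrt{6/n}$. By induction,
$$La_t\le\tau e^\tau\sigma\sqrt{6/n}\qquad(t\le T+1).\tag{9}$$
Since $hL\le1$, exact gradient descent satisfies
$$\frac h2\sum_{t\le T}\|\nabla f(y_t)\|^2\le f(y_1)-f(y_{T+1}).\tag{10}$$
Together these give
$$\mathbb E\|\nabla f(\hat w)\|\le\sqrt{2L\Delta/\tau}+\tau e^\tau\sigma\sqrt{6/n}.$$
Take $\tau=128\kappa$ and $n\ge384e^{3\tau}\sigma^2/\epsilon^2$. Since $\tau^2\le e^\tau$, each term is at most $\epsilon/8$.

**(c)** Let $I=\lceil32\kappa\rceil$. Each client caches $n=\lceil256Id\sigma^2/\epsilon^2\rceil$ batches, spaced $\Gamma+1$ periods apart. Their gradient errors are uncorrelated. So the empirical loss $\hat f$ satisfies $\mathbb E\|\nabla\hat f(w)-\nabla f(w)\|^2\le\sigma^2/n$ at every fixed $w$.

Run $I$ steps of
$$w_{i+1}=w_i-(\nabla\hat f(w_i)+\zeta_i)/L,$$
where the $\zeta_i$ are independent centered Gaussian vectors with covariance $\epsilon^2/(16d)$ times the identity. Let $y_i$ be the same iteration with $f$ in place of $\hat f$. It is independent of the data.

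Smoothness gives
$$\frac1I\sum_i\mathbb E\|\nabla f(y_i)\|^2\le\frac{2L\Delta}I+\frac{\epsilon^2}{16}\le\frac{\epsilon^2}8.$$
So a uniformly random $y_i$ fails with probability at most $1/8$.

Given the data, the chain rule expresses the relative entropy of the law of $(y_i)$ with respect to that of $(w_i)$ as
$$\frac{8d}{\epsilon^2}\sum_i\mathbb E_y\|\nabla\hat f(y_i)-\nabla f(y_i)\|^2.$$
Its mean over the data is at most $1/32$. By the inequalities of Pinsker and Jensen, the mean total variation distance is at most $1/8$. The algorithm therefore fails with probability at most $1/4$.

**(d)** Use $K$ phases of $T_1$ rounds each, and put $n=T_1/(2\Gamma+1)$. In phase $k$, client $k$ alone runs the method of part (b). It starts from the current model and an empty cache, with $h=\tau/(LT_1)$.

The starting model of phase $k$ is independent of client $k$'s stream. So (9) and (10) hold conditionally on it, with the reference sequence $y_t$ restarted there. Assumption 3 makes $f$ $\sigma$-Lipschitz. By (9), each restart raises the expected reference value by at most $\tau e^\tau\sigma^2\sqrt{6/n}/L$. Summing (10) over the phases gives
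$$\frac1{KT_1}\sum_t\mathbb E\|\nabla f(y_t)\|^2\le\frac{2L\Delta}{K\tau}+2\sigma^2e^\tau\sqrt{6/n}.$$
Take $\tau=256\kappa/K$ and $n\ge Ce^{3\tau}\sigma^4/\epsilon^4$. Then the right side is at most $\epsilon^2/64$, and the bound in (9) is at most $\epsilon/8$. Hence $\mathbb E\|\nabla f(\hat w)\|\le\epsilon/4$. ∎
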